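\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{\bf Exact image reconstruction by enhanced total variation from a resolution-independent number of radial lines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Enhanced total variation (TV) minimization is observed to reconstruct piecewise constant images from remarkably few radial lines of Fourier samples. We prove that the number of lines can be chosen independently of the resolution. The result concerns global minimizers of the discrete anisotropic model, with intensities in $[0,1]$ and any parameter $0<\alpha<2$. It covers phantoms whose edges are disjoint smooth curves in general position, provided the edges are algebraic or contain no conic arc. For each such phantom, a fixed number of equispaced lines gives stable reconstruction on all fine $N\times N$ grids. Reconstruction from noise-free data is exact when the grid satisfies an explicit alignment condition, and $2N+O(N^{2/3})$ deterministic samples suffice. The anisotropic TV model has no such guarantee. For a generic pair of nested discs and any fixed even number of equispaced lines, its error stays bounded away from zero as $N\to\infty$, even with noise-free data and a tolerance of order $N^{-1/2}$.
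\end{abstract}

\textbf{Keywords:} total variation, image reconstruction, radial sampling, exact recovery, difference-of-convex regularization, geometric tomography

\medskip
\textbf{AMS subject classifications.} 94A08, 94A20, 68U10, 44A12

\section{Introduction}
The total variation (TV) \cite{ROF} is a standard regularizer for images with sparse gradients. Given measurements $y$ of an $N\times N$ image $\bar X$ with $\|\M\bar X-y\|_2\le\tau$, the anisotropic TV model is
\begin{equation}\label{tv}
\min_X\ \|\nabla X\|_1\quad\text{s.t.}\quad\|\M X-y\|_2\le\tau .
\end{equation}
An, Wu and Yuan \cite{AWY} proposed to reduce its loss of contrast with the \emph{enhanced TV} regularization
\[
\R_\alpha(X):=\|\nabla X\|_1-\frac\alpha2\|\nabla X\|_2^2 .
\]
This functional is unbounded below along every nonconstant null vector of $\M$. We therefore impose the intensity range as a constraint, and study
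\begin{equation}\label{etv}
\min_{X\in[0,1]^{N\times N}}\ \R_\alpha(X)\quad\text{s.t.}\quad\|\M X-y\|_2\le\tau .
\end{equation}
Throughout, $0<\alpha<2$. This is the range in which every nonzero jump has positive cost.

The most striking evidence for such models comes from Fourier samples on radial lines. Cand\`es, Romberg and Tao \cite{CRT} recovered the Shepp--Logan phantom by TV from 22 lines, and non-convex penalties lowered this number \cite{Chartrand,LZOX}. In \cite{AWY}, enhanced TV recovers the $256\times256$ phantom from seven lines, while TV has relative error $0.48$. The Fourier guarantee in \cite{AWY} does not address this experiment. It requires $m\gtrsim s\log^3(s)\log^5(N)$ independent random frequencies, where the gradient sparsity $s$ is of order $N$. A fixed family of lines supplies only $O(N)$ frequencies, and they are deterministic.

We ask whether the number of lines has to grow with the resolution, and whether the answer distinguishes \eqref{etv} from \eqref{tv}.

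\subsection{A geometric view of the enhanced TV regularization}
The anisotropic length of a monotone curve depends only on its endpoints. A competitor can thus deform an edge at no cost, and it can lower the cost by cutting off a cap where the edge has a horizontal or vertical tangent. The question is whether the cut can be hidden in the free deformations.

For TV, blurring an edge is also free. A blurred layer can carry arbitrary small oscillations, and we show that these can hide the cut. Enhanced TV charges for blur, so its competitors are essentially sharp. The slopes of a sharp monotone edge turn out to be rigid. Near a cap, a slope error propagates along chords according to an inverse-square law, which forces the error to vanish.

\subsection{Contributions}
We consider phantoms with disjoint smooth edges satisfying conditions (A1) and (A2) below. The edges need not be convex and may be nested.

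Theorem \ref{thm:stable} shows that a number of lines depending only on the phantom and on $\alpha$ gives the $L^1$ error bound $C\sqrt{\tau+1/N}$ for all large $N$. Theorem \ref{thm:exact} gives exact reconstruction when $\tau=0$ and the grid is regular in the sense of Definition \ref{def:regular}. The two coordinate axes are sampled fully, and $O(N^{2/3})$ samples suffice on each other line. The total, $2N+O(N^{2/3})$, has no logarithmic factor and can be smaller than $s$.

Theorem \ref{thm:tv} shows that the stable guarantee is false for the TV model with any fixed number of lines, already for two nested discs.

\subsection{Related works}
The TV guarantees in \cite{NW,KW,Poon,ADX} use random measurements and at least of order $s\log N$ of them. Random blocks of frequencies are treated in \cite{BBW}. The theory of the sparse Radon transform in \cite{AFST} needs a number of angles at least proportional to the wavelet sparsity. Exact recovery from few projections is studied numerically in \cite{SWFU,MRV}, and through phase transitions in \cite{DPSS}.

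In the continuum, Holler and Wirth \cite{HW} recover certain images with axis-parallel edges by anisotropic TV from low frequencies. De Castro, Duval and Petit \cite{DDP} prove support stability under a source condition. Algebraic and band-limited edges can be recovered by methods designed for those families \cite{FAV,OBJ}. We know of no published guarantee for a gradient-regularized pixel model that covers curved edges with a bounded number of radial lines and $O(N)$ samples.

Several tools below have older origins. Random thresholding is familiar from metric labeling \cite{KT}. Sign certificates made of ridge functions go back to additive sets \cite{FLRS}. Following chords between boundary points is the method of Gardner and McMullen \cite{GM}, and peeling from the outside is in the spirit of Helgason's support theorem \cite{Helgason}. Lemma \ref{lem:apriori} uses an inequality of Lasota--Yorke type \cite{LY} and a special case of the Graf--Sauer theorem \cite{GS}, both proved here. Prescribing finitely many projections by directional derivatives is a classical device; see \cite{SSW}.

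\subsection{Outline}
Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} states the results, Section \ref{sec:proofs} proves them, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $h=1/N$. We identify a pixel with its center $((j-\frac12)h,(k-\frac12)h)$, and an image with a piecewise constant function on the unit square. The vector $\nabla X$ lists the differences between horizontally or vertically adjacent pixels. We write
\[
\langle X,f\rangle=h^2\sum_xX(x)f(x),\qquad\|X\|_{L^1}=\langle|X|,1\rangle,\qquad\TV(X)=h\|\nabla X\|_1 .
\]
Then $\TV(X)$ equals the continuum anisotropic total variation in the open square. A run of $k$ pixels has \emph{length} $kh$, and a family of $k$ rows or columns has \emph{width} $kh$.

We use compactness, lower semicontinuity and the embedding $BV\subset L^2$ from \cite{AFP}. Constants $c,C>0$ may depend on the phantom and on $\alpha$, but never on $N$.

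\subsection{Phantoms}
A \emph{phantom} is a function
\[
u=a_0+\sum_{i=1}^Ia_i1_{E_i},\qquad0\le u\le1,\qquad a_1,\dots,a_I\ne0,
\]
where the open sets $E_i$ are bounded by pairwise disjoint $C^\infty$ Jordan curves $\Gamma_i$ in the open unit square. The image $\bar X$ consists of the values of $u$ at the pixel centers. Put $\Gamma=\bigcup\Gamma_i$ and $d(x)=\operatorname{dist}(x,\Gamma)$. Let $n_i$ be the signed distance to $\Gamma_i$, positive in $E_i$.

A point of $\Gamma$ is \emph{extreme} if its tangent is horizontal or vertical. We assume the following.
\begin{itemize}
\item[(A1)] At each extreme point the curvature is nonzero, and the tangent line contains no other extreme point.
\item[(A2)] Either $\Gamma$ is \emph{algebraic}, meaning that some polynomial vanishes on $\Gamma$ and has nonzero gradient there, or $\Gamma$ is \emph{conic-free}, meaning that no arc of $\Gamma$ lies on a line or a conic.
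\end{itemize}
Disjoint ellipses are algebraic, and generic smooth curves are conic-free.

\begin{definition}\label{def:regular}
For $\kappa>0$, the resolution $N$ is \emph{$\kappa$-regular} if
\begin{itemize}
\item[(i)] every maximal run of equal values in a row or column of $\bar X$ has at least $\kappa\sqrt N$ pixels;
\item[(ii)] no pixel center in any $E_i$ lies within $N^{-4}$ of $\Gamma_i$.
\end{itemize}
\end{definition}

\subsection{Radial Fourier measurements}
Let $\hat X(\xi)=\langle X,e^{-\mathrm i\pi\xi\cdot x}\rangle$. Let $\Theta$ be a set of $L$ pairwise nonparallel unit vectors containing $(1,0)$ and $(0,1)$. It is \emph{$\eta$-dense} if every unit vector is within $\eta$ of $\pm\Theta$. For an integer $K$ with $N^{2/3}\le K\le N$, define $\M X=(\hat X(\xi))_{\xi\in\Omega}$, where
\[
\Omega=\{k\theta:\theta\in\Theta,\ k\in\mathbb Z,\ |k|\le K\}\cup\{(2k,0),(0,2k):k\in\mathbb Z,\ -N/2<k\le N/2\}.
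\]
The choice $K=N$ reaches the Nyquist frequency. In all cases $|\Omega|\le2N+L(2K+1)$.

\begin{lemma}\label{lem:data}
Let $\|\M Y\|_2\le2\tau$ and $\theta\in\Theta$.
\begin{itemize}
\item[(a)] The row sums $S=h\sum_{x\in\mathrm{row}}Y(x)$ satisfy $h\sum_{\mathrm{rows}}S^2\le4\tau^2$, and so do the column sums.
\item[(b)] $|\langle Y,f(\theta\cdot x)\rangle|\le C(\tau+N^{-7}\|Y\|_{L^1})\|f\|_{C^{12}}$.
\item[(c)] For a fixed $\zeta\in C_c^\infty(\mathbb R)$, any $t$, and $\frac12N^{-3/5}\le r\le1$,
\[
|\langle Y,r^{-1}\zeta((\theta\cdot x-t)/r)\rangle|\le C(\tau r^{-1/2}+N^{-7}\|Y\|_{L^1}).
\]
\item[(d)] For a polynomial $q$, we have $|\langle Y,q\rangle|\le C_q(\tau+N^{-7}\|Y\|_{L^1})$ once $\Theta$ is dense enough in terms of $\deg q$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Parseval's identity. On the square, $\theta\cdot x$ ranges over an interval of length at most $\sqrt2$. After a smooth cutoff we may thus take $f$ to be $2$-periodic, and its Fourier series gives
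\[
|\langle Y,f(\theta\cdot x)\rangle|\le C\tau\|f\|_{L^2}+\|Y\|_{L^1}\sum_{|k|>K}|\hat f_k| .
\]
This proves (b), and also (c) because $rK\ge\frac12N^{1/15}$. For (d), the powers $(\theta\cdot x)^j$ in $j+1$ nonparallel directions span the forms of degree $j$. The coefficients are bounded when the directions are separated.
\end{proof}

\subsection{Tubes and windows}
Fix a small $r_0>0$ such that the tubes $T_i=\{|n_i|\le3r_0\}$ are disjoint tubular neighborhoods inside the square. Further smallness conditions on $r_0$ will depend only on $u$ and $\alpha$, and $N$ is always large in terms of $r_0$.

A \emph{window} of $T_i$ is a maximal run of pixels of $T_i$ in a row or column. By (A1), the following hold for small $r_0$.
\begin{itemize}
\item[(W1)] The function $1_{E_i}$ changes value at most twice in a window. If it changes twice, we speak of a \emph{cap window}. A cap window lies within $C\sqrt{r_0}$ of an extreme point and is parallel to the tangent there. Its distance $t\le3r_0$ from the tangent is its \emph{depth}. Its middle run has length between $c\sqrt t-h$ and $C\sqrt t+h$.
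\item[(W2)] A row or column within $3r_0$ of a parallel tangent line of $\Gamma$ meets no perpendicular cap window.
\end{itemize}
Let $A_i$ be sets of pixels that agree with $E_i$ wherever $|n_i|\ge2r_0$. A window of $T_i$ is
\begin{itemize}
\item \emph{exceptional} if $1_{A_i}$ and $1_{E_i}$ change value a different number of times in it;
\item \emph{displaced} if both change twice and the two middle runs are disjoint;
\item \emph{ordinary} otherwise.
\end{itemize}
A cap window in which $1_{A_i}$ is constant is \emph{lost}. The two numbers of changes have the same parity, so lost windows are the only ones in which $1_{A_i}$ changes less often than $1_{E_i}$.

Let $g$ be $h$ times the number of lost windows. Let $e$ be $h$ times the sum, over all windows, of the absolute difference of the two numbers of changes. Exceptional windows have total width at most $e$, and $g\le Cr_0$.

\section{Main results}\label{sec:main}
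The first result is the only place where $\alpha>0$ is used. It splits a competitor into a sharp image and a remainder whose variation must be paid for by lost windows.

\begin{proposition}\label{prop:round}
Let $X\in[0,1]^{N\times N}$ satisfy $\R_\alpha(X)\le\R_\alpha(\bar X)$. There are sets $A_i$ as above such that, with
\[
w=\sum_ia_i(1_{A_i}-1_{E_i}),\qquad z=X-\bar X-w,
\]
we have
\begin{equation}\label{round}
e+\TV(z)\le C_1\Big(g+r_0^{-1}\big\langle|X-\bar X|,1_{\{d\ge r_0\}}\big\rangle\Big).
\end{equation}
The constant $C_1$ does not depend on $r_0$.
\end{proposition}

\subsection{Reconstruction by the enhanced TV model}
In this subsection $u$ satisfies (A1) and (A2), and $\|\M\bar X-y\|_2\le\tau$. Solutions of \eqref{etv} exist by compactness. The proofs apply to every feasible $X$ with $\R_\alpha(X)\le\R_\alpha(\bar X)$.

\begin{theorem}\label{thm:stable}
There are $\eta,N_0,C$, depending only on $u$ and $\alpha$, with the following property. If $\Theta$ is $\eta$-dense and $N\ge N_0$, then every solution $X$ of \eqref{etv} satisfies
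\begin{equation}\label{stable}
\|X-\bar X\|_{L^1}\le C\sqrt{\tau+1/N}.
\end{equation}
More precisely, the decomposition in Proposition \ref{prop:round} satisfies
\[
\langle|w|,d\rangle+\|z\|_{L^1}+\TV(z)\le C(\tau+1/N).
\]
\end{theorem}

Thus, up to the small remainder $z$, the solution has sharp edges with exactly the true contrasts.

\begin{theorem}\label{thm:exact}
For every $\kappa>0$ there are $\eta,N_0,C$, depending only on $u$, $\alpha$ and $\kappa$, with the following property. If $\Theta$ is $\eta$-dense, $N\ge N_0$ is $\kappa$-regular and $\tau\le N^{-7}$, then every solution $X$ of \eqref{etv} satisfies
\[
\|X-\bar X\|_{L^1}+\TV(X-\bar X)\le C\tau .
\]
In particular, for $\tau=0$ the image $\bar X$ is the unique solution.
\end{theorem}

\begin{corollary}
There is $L_0=L_0(u,\alpha,\kappa)$ such that any even number $L\ge L_0$ of equispaced lines through the axes gives exact reconstruction from noise-free data at every large $\kappa$-regular resolution. With $K=\lceil N^{2/3}\rceil$ and $L$ fixed, this uses $2N+O(N^{2/3})$ samples.
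\end{corollary}

\begin{remark}
Condition (i) of Definition \ref{def:regular} can fail for large $N$ only if a grid line passes within $C\kappa^2/N$ of a parallel tangent line. By equidistribution and the Borel--Cantelli lemma, for almost every translate of a phantom the $\kappa$-regular resolutions have lower density at least $1-C\kappa^2$. If the $E_i$ are axis-parallel ellipses with rational centers and semi-axes, then for some $\kappa>0$ every large $N$ is $\kappa$-regular.
\end{remark}

\subsection{Failure of the TV model}
\begin{theorem}\label{thm:tv}
Let $u$ satisfy (A1), with $\Gamma$ inside the open disc inscribed in the square, and fix $\Theta$. Let $x^*$ be the highest point of one of the curves $\Gamma_i$. Assume that, for each $\theta\in\Theta$, the line through $x^*$ with normal $\theta$ meets $\Gamma$ at a point $y_\theta$ whose normal is not in $\pm\Theta$.

Then there are $c,C,N_0$, depending on $u$ and $\Theta$, such that for $N\ge N_0$, $y=\M\bar X$ and $\tau\ge CN^{-1/2}$, every solution $X$ of \eqref{tv} satisfies
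\[
\|X-\bar X\|_{L^1}\ge c .
\]
This holds for every bandwidth $K\le N$. If $0<u<1$, it also holds when the constraint $X\in[0,1]^{N\times N}$ is added to \eqref{tv}.
\end{theorem}

If $E_i$ lies inside a disc $E_j$, the hypothesis only requires $x^*$ to avoid finitely many lines. For almost every position of one disc inside another, it therefore holds for all equispaced $\Theta$ at once. With sufficiently many lines and $\tau=CN^{-1/2}$, the enhanced TV error is then $O(N^{-1/4})$, whereas the TV error does not tend to zero.

\subsection{Further discussion}
\noindent\textbf{The number of lines.} It is obtained by compactness and depends on the phantom. We give no numerical value for it.

\noindent\textbf{The experiments in \cite{AWY}.} The regularizer and the discrete gradient are the ones used there. Our frequencies lie exactly on radial lines and are not rounded to the Cartesian grid. Crossing edges, which occur in the full Shepp--Logan phantom, are not covered. We also do not prove that the difference-of-convex algorithm finds a global minimizer.

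\noindent\textbf{The tolerance in Theorem \ref{thm:tv}.} That theorem rules out a bound such as \eqref{stable} for TV. It does not decide whether discrete TV can succeed at $\tau=0$ by exploiting pixel-scale information.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:round}}
Put $\varphi(s,t)=|s-t|-\frac\alpha2(s-t)^2$, so that $\R_\alpha$ is the sum of $\varphi$ over adjacent pixels. For $s,t,o\in[0,1]$,
\begin{equation}\label{deficit}
\varphi(s,t)+\varphi(t,o)-\varphi(s,o)\ge\min(\alpha,2-\alpha)\,|s-t|\,|t-o| .
\end{equation}
Indeed, with $p=|s-t|$ and $q=|t-o|$, the left side equals $\alpha pq$ if $t$ lies between $s$ and $o$. Otherwise it equals $2\min(p,q)-\alpha pq$.

Let $b_i$ and $b_i'=b_i+a_i$ be the values of $u$ just outside and just inside $\Gamma_i$. Put $\varphi_i=\varphi(b_i,b_i')$ and
\[
G_i(s)=\frac{\varphi(s,b_i)-\varphi(s,b_i')+\varphi_i}{2\varphi_i}.
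\]
This function is Lipschitz, with $G_i(b_i)=0$ and $G_i(b_i')=1$. By \eqref{deficit} it takes values in $[0,1]$. Choose $\vartheta\in(0,1)$ and $\varrho\in(r_0,2r_0)$ independently and uniformly, and set
\[
A_i=\{n_i\ge\varrho\}\cup\{|n_i|<\varrho,\ G_i(X)>\vartheta\}.
\]

Condition on $\varrho$. Consider adjacent pixels in $\{|n_i|<\varrho\}$, with values $s,t$ ordered so that $G_i(s)\ge G_i(t)$. They are separated by $A_i$ with probability $G_i(s)-G_i(t)$. Put $\Delta=|t-b_i|+|s-b_i'|$. Two applications of \eqref{deficit} give
\[
\varphi(s,t)-\varphi_i\big(G_i(s)-G_i(t)\big)\ge c|s-t|\Delta\ge c'\min(|s-t|,\Delta),
\]
where we used $|s-t|+\Delta\ge|a_i|$. The expected absolute difference of $z$ across the pair is at most $C|s-t|$. It is also at most the sum of the two expected values of $|z|$, which is at most $C\Delta$. Hence, for this pair and a small $c>0$,
\begin{equation}\label{pair}
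\mathbb E\Big[\sum_i\varphi_i|\nabla1_{A_i}|+c|\nabla z|\Big]\le\varphi(s,t).
\end{equation}
If both pixels lie in $\{d\ge\varrho\}$, then \eqref{pair} follows from $\varphi(s,t)\ge(1-\frac\alpha2)|s-t|$.

Suppose that exactly one of them, $x$, lies in $\{d\ge\varrho\}$. Labeling $x$ by the threshold rule would change its label with probability at most $C|X(x)-\bar X(x)|$. So \eqref{pair} holds up to an error of this size. A given pair is in this situation with probability at most $h/r_0$.

Multiplying by $h$ and summing, we find a choice of $\vartheta,\varrho$ for which
\[
\sum_i\varphi_i\TV(1_{A_i})+c\,\TV(z)\le h\R_\alpha(X)+Cr_0^{-1}\big\langle|X-\bar X|,1_{\{d\ge r_0\}}\big\rangle .
\]
Now $h\R_\alpha(X)\le h\R_\alpha(\bar X)=\sum_i\varphi_i\TV(1_{E_i})$. Also $\TV(1_{A_i})-\TV(1_{E_i})=e_i-4g_i$, where $e_i,g_i$ are the contributions of $T_i$ to $e,g$. This proves \eqref{round}. \hfill$\square$

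\subsection{A sequence of counterexamples}
Put
\[
b=\langle|w|,d\rangle,\qquad\E=e+\TV(z)+\|z\|_{L^1}+b .
\]
Let $\tau_*=\tau+1/N$ for Theorem \ref{thm:stable}, and $\tau_*=\tau+N^{-7}$ for Theorem \ref{thm:exact}. The main task is to prove
\begin{equation}\label{main}
\E\le C\tau_*
\end{equation}
for dense enough $\Theta$ and large $N$, assuming $\kappa$-regularity in the second case.

Suppose that \eqref{main} fails. Then there is a sequence of instances with $N\to\infty$, $\eta\to0$ and $\tau_*=o(\E)$. We suppress its index and pass to subsequences freely. Lemma \ref{lem:data} applies to $Y=X-\bar X=w+z$. Since $\TV(X)$ is bounded, so is $\E$, and therefore $\tau_*\to0$. From \eqref{round},
\begin{equation}\label{round2}
\E\le C(g+\|z\|_{L^1}+b).
\end{equation}
Splitting the pixels at distance $t$ from $\Gamma$ gives $\|w\|_{L^1}\le C(t+h)+b/t$. Hence
\begin{equation}\label{wL1}
\|w\|_{L^1}\le C(\sqrt b+h).
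\end{equation}

Call a pixel \emph{wrong} if $w\ne0$ there. A wrong pixel is \emph{kept} if its row window or its column window is ordinary, and \emph{discarded} otherwise. Let $\delta$ be the largest distance of a kept pixel from $\Gamma$, and $\omega$ the total width of the displaced windows.

\begin{lemma}\label{lem:soft}
The quantities $\E$, $\delta$, $\omega$ and the depths of all lost or displaced windows tend to zero. The discarded pixels have area $o(\E)$. If $\E\ge h$, their area is $O(\E^{4/3})$.
\end{lemma}
\begin{proof}
By compactness and Lemma \ref{lem:data}(d), $X\to u$ in $L^1$. We may assume that $g\to g_\infty$, and that $w\to w_\infty$ and $z\to-w_\infty$ in $L^1$. By \eqref{round}, $\TV(w_\infty)\le C_1g_\infty$.

Suppose $g_\infty>0$. Then the lost windows at one extreme point, say rows, have width at least $cg_\infty$, and half of them have depth at least $cg_\infty$. By (W1), the integral of $|w|$ along these rows is at least $c\sqrt{g_\infty}$. The essential supremum of the row integrals of $|w_\infty|$ is therefore at least $c\sqrt{g_\infty}$. Since $w_\infty$ has compact support, this gives $\TV(w_\infty)\ge c\sqrt{g_\infty}$.

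These constants are independent of $r_0$, while $g_\infty\le Cr_0$. For small $r_0$ we get a contradiction. Thus $g_\infty=0$, $w_\infty=0$ and $\E\to0$.

The middle run of $1_{E_i}$ in a displaced window is entirely wrong. So (W1) gives $\omega\le C(\|w\|_{L^1}^{2/3}+h)\to0$. By (W2) no pixel lies in two displaced windows, so the discarded area is at most $e^2+2e\omega$. Together with \eqref{wL1}, this gives both area bounds.

In an ordinary window, every run of wrong pixels adjoins a change of $1_{E_i}$. A kept pixel at distance at least $\epsilon$ from $\Gamma$ therefore starts a wrong run of length at least $\epsilon-h$. Consider the perpendicular windows through the first half of that run. Apart from a total width $e+\omega\to0$, they are ordinary, and each contains a wrong run of length at least $\epsilon/3$. This contradicts $\|w\|_{L^1}\to0$, so $\delta\to0$.

Finally, a lost or displaced window of depth bounded below contains a wrong run whose length and distance from $\Gamma$ are bounded below. Its pixels would all be discarded, which contradicts $e+\omega\to0$.
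\end{proof}

\subsection{Smooth test functions}
For a signed measure $\mu$ on $\Gamma$, let $\|\mu\|_M$ be its norm in the dual of $C^M(\Gamma)$, and put
\[
\Lambda_M(\mu)=\|\mu\|_{M+1}+\sup\big\{|\langle\mu,f(\theta\cdot x)\rangle|:\theta\in\Theta,\ \|f\|_{C^M}\le1\big\}.
\]
The next lemma is needed only in the conic-free case.

\begin{lemma}\label{lem:apriori}
Let $\Gamma$ be conic-free. For every sufficiently large $M$ there is $C$ such that $\|\mu\|_M\le C\Lambda_M(\mu)$ for all $\mu$ and all sufficiently dense $\Theta$.
\end{lemma}
\begin{proof}
Call a point of $\Gamma$ \emph{controlled} if it has a neighborhood on which the assertion holds, that is, the asserted bound holds for test functions supported there. By a partition of unity, it suffices to show that all points are controlled.

Otherwise, let $x$ be an uncontrolled point farthest from a fixed point off $\Gamma$. All uncontrolled points lie in a closed disc with $x$ on its boundary. By Sard's theorem, there are lines through $x$ transversal to $\Gamma$ and arbitrarily close to the tangent of the disc. Such a line meets the disc in a short chord, and this chord contains at most two points of $\Gamma$. This is clear if $\Gamma$ crosses the circle at $x$ or has nonzero curvature there. In the remaining case, $\Gamma$ meets the disc near $x$ only at $x$.

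We thus have a transversal line, with normal $\theta_0$, on which all points of $\Gamma$ are controlled except $x$ and possibly one other point $x'$. If there is no second exception, let $x'$ be any other intersection point.

For $\theta$ near $\theta_0$, let $\sigma_\theta$ map the arc near $x$ to the arc near $x'$ along lines with normal $\theta$. Subtract two ridge functions that agree on the arc near $x'$. For $\theta,\theta'\in\Theta$ near $\theta_0$ and $G$ supported near $x$, this gives
\begin{equation}\label{cob}
|\langle\mu,G-G\circ F\rangle|\le C\Lambda_M(\mu)\|G\|_{C^M},\qquad F=\sigma_\theta^{-1}\circ\sigma_{\theta'}.
\end{equation}
The same holds for a fixed composition of such maps, as long as the supports stay near $x$.

Parametrize the arc by $s$, with $x$ at $s=0$, and put $F_\theta=\sigma_{\theta_0}^{-1}\circ\sigma_\theta$. For small $s$ there is a unique $\theta(s)$ near $\theta_0$ with $F_{\theta(s)}(0)=s$. The maps
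\[
W=F_{\theta(F_\theta(s))}^{-1}\circ F_\theta\circ F_{\theta(s)}
\]
fix $0$. We claim that $W'(0)\ne1$ for some $(s,\theta)$ arbitrarily close to $(0,\theta_0)$.

If not, the measure $ds/F_{\theta(s)}'(0)$ is locally invariant under all $F_\theta$. Its image under $\sigma_\theta$ is then independent of $\theta$. Choose coordinates in which the line is horizontal and the two arcs are $x_1=p_1(x_2)$ and $x_1=p_2(x_2)$. Both measures equal $m(x_2)\,dx_2$ for a smooth $m>0$. For $f$ with small support and small $\epsilon$,
\[
\int\big[f(t-\epsilon p_1(t))-f(t-\epsilon p_2(t))\big]m(t)\,dt=0 .
\]
Differentiating $j$ times at $\epsilon=0$ shows that $m(p_1^j-p_2^j)$ is a polynomial of degree less than $j$. The cases $j=1,2,3$ show that $p_1+p_2$ is affine and that $p_1p_2$ has degree at most two. Both arcs then lie on $x_1^2-(p_1+p_2)x_1+p_1p_2=0$. This is excluded, and the claim follows.

After inverting $W$ if necessary, $0<W'(0)<1$. Take a small interval $J$ centered at $0$. Take smooth functions $\chi_1,\dots,\chi_n$ summing to one on $2J$, with small supports around points $s_j\in2J$. The maps $W_j=F_{\theta(s_j)}\circ W$ satisfy
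\[
0<W_j'\le\lambda<1\ \text{ on }J,\qquad\operatorname{supp}\chi_j\subset W_j(\operatorname{int}J).
\]
These properties persist when all directions involved are replaced by nearby directions in $\Theta$.

For $G$ supported in $2J$, the function $\mathcal LG=\sum_j(\chi_jG)\circ W_j$ is supported in $J$. By \eqref{cob} and the chain rule,
\[
|\langle\mu,G-\mathcal LG\rangle|\le C\Lambda_M(\mu)\|G\|_{C^M},\qquad\|(\mathcal LG)^{(M)}\|_\infty\le n\lambda^M\|G^{(M)}\|_\infty+C\|G\|_{C^{M-1}}.
\]
Let $S$ be the supremum of $|\langle\mu,G\rangle|$ over $G$ supported in $J$ with $\|G^{(M)}\|_\infty\le1$. It is finite because $\mu$ is a measure.

Split such a $G$ as $G_1+G_2$, where $G_1$ is its mollification at a small scale $t$. Then $\|G_1\|_{C^{M+1}}\le C_t$, $\|G_2^{(M)}\|_\infty\le2$ and $\|G_2\|_{C^{M-1}}\le Ct$. Applying the two inequalities to $G_2$ gives
\[
S\le C_t\Lambda_M(\mu)+(2n\lambda^M+Ct)S .
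\]
For large $M$ and then small $t$, the last term is absorbed. So $x$ is controlled, a contradiction.
\end{proof}

\begin{lemma}\label{lem:low}
We have $\|z\|_{L^1}+b=o(\E)$. Consequently $g\ge c\E$ and $\E\ge h$.
\end{lemma}
\begin{proof}
Let $Q$ be a smooth function that vanishes on $\Gamma$, has nonzero gradient there, and is nonzero almost everywhere. In the algebraic case take $Q$ to be a polynomial. For small $r_0$, $|Q|$ is comparable to $d$ in the tubes. We claim that
\begin{equation}\label{fQ}
\langle w+z,fQ\rangle=o(\E)\quad\text{for every polynomial }f .
\end{equation}
In the algebraic case this is Lemma \ref{lem:data}(d).

In the conic-free case, let $\mu$ be the image of the measure $\E^{-1}h^2\sum_xw(x)\delta_x$ under the nearest-point projection onto $\Gamma$. The difference between $\mu$ and $(w+z)/\E$ is bounded in the dual of $C^1$, because $b+\|z\|_{L^1}\le\E$. Fix a large $M\ge12$. Lemmas \ref{lem:data}(b) and \ref{lem:apriori} give $\|\mu\|_M\le C(1+\|\mu\|_{M+1})$.

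Suppose $\|\mu\|_M\to\infty$. A subsequence of $\mu/\|\mu\|_M$ converges in the norm $\|\cdot\|_{M+1}$, and the last inequality makes the limit nonzero. By Lemma \ref{lem:data}(d) the limit annihilates all polynomials, which is impossible. Thus $(w+z)/\E$ is bounded in the dual of $C^M$. It tends to zero on polynomials, hence on all smooth functions. This proves \eqref{fQ}.

At a wrong pixel in $T_i$, the sign of $w$ is opposite to that of $a_in_i$, unless $n_i=0$. Choose a polynomial $f$ with a suitable constant sign on each tube. Then $fQw\ge c\,d|w|$, and \eqref{fQ} gives
\[
b\le C\|z\|_{L^1}+o(\E).
\]

Along a subsequence, $z/\E\to z_\infty$ in $L^1$, and $Qw/\E$ converges weakly to a measure $\nu$. By Lemma \ref{lem:soft}, $\nu$ is supported on $\Gamma$. By \eqref{fQ}, $\nu=-Qz_\infty\,dx$. Hence $z_\infty=0$, which proves the first assertion. Now \eqref{round2} gives $g\ge c\E>0$. So there is a lost window, and $\E\ge e\ge h$.
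\end{proof}

\subsection{Rigidity of slopes}
Put
\[
\rho=\E^{1/2},\qquad r=\E^{3/5},\qquad\text{so that}\quad e+h\ll r\ll\rho\to0 .
\]
We will show that the competing edge has the correct slope at every scale from $\rho$ upward.

\medskip\noindent\textbf{A monotone curve.}
Around each nonextreme $y\in\Gamma_i$, fix a small axis-parallel box inside $T_i$ in which $\Gamma$ is strictly monotone and joins opposite corners. By Lemma \ref{lem:soft}, the nonexceptional windows through the box are eventually ordinary, and their wrong pixels lie within $\delta$ of $\Gamma$. So $1_{A_i}$ is monotone along them inside the box, in the same sense as $1_{E_i}$.

Suppose that $\Gamma$ is increasing in the box; the other case is symmetric. Consider only pixels with at least one nonexceptional window. Let $P$ be such a pixel whose label $1_{A_i}(P)$ is that of the lower right side of $\Gamma$. Every such pixel at least $2(e+h)$ to the right of $P$ and at least $2(e+h)$ below it has the same label. Indeed, it can be reached by moving right and down along nonexceptional rows and columns.

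Let $\gamma$ be the boundary, within the box, of the union of the lower right quadrants with vertices at these pixels $P$. Then $\gamma$ is a monotone curve converging to $\Gamma$. Moreover:
\begin{equation}\label{side}
\begin{minipage}{0.82\textwidth}
a pixel in the box that has a nonexceptional window and is farther than $C(e+h)$ from $\gamma$ carries the label of its side of $\gamma$.
\end{minipage}
\end{equation}

Let $\mathcal S(y)$ be the set of all subsequential limits of slopes of chords $PP'$ of $\gamma$ with
\[
P,P'\to y,\qquad\liminf|P-P'|/\rho>0 .
\]
Infinite slopes are allowed. Call $y$ \emph{flat} if $\mathcal S(y)$ consists only of the slope of $\Gamma$ at $y$.

\medskip\noindent\textbf{The information on one line.}
Call a nonvertical line $\ell_0$ \emph{clear} if it meets $\Gamma$ only transversally and at nonextreme points $y_j$. Let $J_j$ be the jump of $u$ at $y_j$, from left to right along $\ell_0$.

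Consider lines $\ell\to\ell_0$ with normals in $\Theta$, and let $\xi_j^0$ be the abscissa of the crossing of $\ell$ with $\Gamma$ near $y_j$. The \emph{crossing interval} at $y_j$ is the convex hull of the abscissas of the points of $\gamma$ within vertical distance $2r$ of $\ell$. We claim that there are points $\xi_j$ in the crossing intervals such that
\begin{equation}\label{line}
\sum_jJ_j(\xi_j-\xi_j^0)=o(\rho).
\end{equation}

Write $\ell$ as $x_2=\epsilon x_1+t$, and test with $f=r^{-1}\zeta((x_2-\epsilon x_1-t)/r)$. Here $\zeta\ge0$ is smooth, supported in $[-1,1]$, and has integral one. By Lemma \ref{lem:data}(c), $\langle w+z,f\rangle=o(\rho)$. Also
\[
|\langle z,f\rangle|\le C\|z\|_{L^2}r^{-1/2}\le C\E^{7/10},
\]
and the discarded pixels contribute $O(\E^{4/3}/r)=O(\E^{11/15})$. Both terms are $o(\rho)$.

The kept pixels in the support of $f$ lie in the boxes around the $y_j$. There the column sums $h\sum_{x_2}f$ equal $1+O(h)$, by Poisson summation. By \eqref{side}, the labels in the support of $f$ are constant on each side of the crossing interval, up to a margin $C(e+h)$ and an area $e^2$. The box around $y_j$ therefore contributes $J_j(\xi_j^0-\xi_j)+o(\rho)$ for some $\xi_j$ in the crossing interval. This proves \eqref{line}.

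Suppose that the slope of $\ell_0$ is not in $\mathcal S(y_j)$. Then the crossing interval has length $o(\rho)$. Moreover, its points move by $O(\sigma)+o(\rho)$ when $\ell$ is translated by $\sigma\to0$. If $y_j$ is flat, then $\xi_j-\xi_j^0$ changes by only $o(\sigma+\rho)$. Subtracting \eqref{line} for two parallel lines at vertical distance $\sigma\to0$ gives
\begin{equation}\label{diff}
\sum_{y_j\text{ not flat}}J_j\,\Delta(\xi_j-\xi_j^0)=o(\sigma+\rho),
\end{equation}
where $\Delta$ denotes the difference between the two lines.

\begin{lemma}\label{lem:transport}
Let $\ell_0$ be a clear line of slope $\epsilon$. Suppose that all its crossings are flat except possibly $y$ and $y'$, that $u$ has opposite jumps at these two points, and that $\epsilon\notin\mathcal S(y)\cup\mathcal S(y')$. Let $p,p'$ be the slopes of $\Gamma$ at $y,y'$. Then
\begin{equation}\label{transport}
\Big\{\frac1{m-\epsilon}-\frac1{p-\epsilon}:m\in\mathcal S(y)\Big\}=\Big\{\frac1{m'-\epsilon}-\frac1{p'-\epsilon}:m'\in\mathcal S(y')\Big\}.
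\end{equation}
If $y$ is the only possible nonflat crossing and $\epsilon\notin\mathcal S(y)$, then $y$ is flat.
\end{lemma}
\begin{proof}
Take chords near $y$ with limiting slope $m$. Through their endpoints draw parallel lines with normals in $\Theta$, converging to $\ell_0$. Since $m\ne\epsilon$, their vertical distance $\sigma$ is at least a constant times $\rho$. At $y$,
\[
\frac{\Delta(\xi-\xi^0)}{\sigma}\to\frac1{m-\epsilon}-\frac1{p-\epsilon}.
\]
The same lines cut out chords near $y'$. Along a subsequence these have a limiting slope $m'\in\mathcal S(y')$. Dividing \eqref{diff} by $\sigma$ gives one inclusion in \eqref{transport}, and the other is symmetric. If there is no $y'$, the displayed limit must be zero, so $m=p$.
\end{proof}

\begin{lemma}\label{lem:one}
Let $\ell_0$ be a clear line of slope $\epsilon\ne0$ on which all crossings other than $y$ are flat. If the slope $p$ of $\Gamma$ at $y$ satisfies $|p|>20|\epsilon|$, then $y$ is flat.
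\end{lemma}
\begin{proof}
It suffices to show that $\epsilon\notin\mathcal S(y)$. If $p$ and $\epsilon$ have opposite signs, this follows from the monotonicity of $\gamma$. By symmetry, assume that both are positive and that $\epsilon\in\mathcal S(y)$.

There are then chords $PP'$ converging to $y$, of slope at most $2\epsilon$ and horizontal length $\sigma\ge c\rho$. Let $P$ be the left endpoint. All chords of slope at most $2\epsilon$ in a small neighborhood of $y$ have length $o(1)$, because $\gamma$ converges to $\Gamma$.

If such a chord starts at $P$ or $P'$ and has horizontal length greater than $2\sigma$, replace $PP'$ by it, and repeat. The lengths at least double, so the process stops after a total displacement $o(1)$. We may thus assume that there is no such longer chord.

Draw parallel lines with normals in $\Theta$ and slopes tending to $\epsilon$, through $P-(0,3\epsilon\sigma)$ and $P'+(0,3\epsilon\sigma)$. To the right of $P$, the curve $\gamma$ stays at least $\epsilon\sigma/2\gg r$ above the first line. This follows from monotonicity up to horizontal distance $2\sigma$, and from the choice of the chord beyond that distance. So the first crossing interval lies to the left of $P$. Likewise the second lies to the right of $P'$. Hence $\Delta\xi\ge\sigma$.

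The two lines are at vertical distance at most $8\epsilon\sigma$. Therefore
\[
\Delta\xi^0\le(1+o(1))\frac{8\epsilon\sigma}{p-\epsilon}<\frac\sigma2 .
\]
This contradicts \eqref{diff}.
\end{proof}

\begin{lemma}[Inverse-square law]\label{lem:seed}
Let $y^*$ be a local maximum of the height on $\Gamma$. Suppose that every other point of $\Gamma$ on its tangent line has a neighborhood of flat points. Then all points of $\Gamma\setminus\{y^*\}$ near $y^*$ are flat.
\end{lemma}
\begin{proof}
For small $t>0$, let $y_-(t)$ and $y_+(t)$ be the left and right points of $\Gamma$ near $y^*$ at depth $t$. Let $l(t)$ be their distance, and let $v_-(t)>0>v_+(t)$ be the reciprocal slopes of $\Gamma$ at these points. Then $l'=v_--v_+$. Nonzero curvature gives $l\asymp t^{1/2}$ and $l'\asymp t^{-1/2}$.

We first bound the reciprocal slopes of $\gamma$. Take a chord converging to $y_-(t)$, with horizontal and vertical extents $\sigma_1$ and $\sigma_2$. Draw horizontal lines $3r$ below and $3r$ above it. By monotonicity, $\Delta\xi\ge\sigma_1$ at $y_-(t)$, and $\Delta\xi\le0$ at $y_+(t)$. So \eqref{diff} gives
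\[
\sigma_1\le l'(t)\sigma_2+o(\sigma_2+\rho).
\]
Thus $1/m\in[0,l'(t)]$ for $m\in\mathcal S(y_-(t))$. Symmetrically, $1/m\in[-l'(t),0]$ for $m\in\mathcal S(y_+(t))$.

In particular, Lemma \ref{lem:transport} applies with $\epsilon=0$. It shows that
\[
D(t):=\sup\big\{|1/m-v_\pm(t)|:m\in\mathcal S(y_\pm(t))\big\}
\]
is the same for both signs, and we have $D(t)\le l'(t)$.

Now apply Lemma \ref{lem:transport} to the line through $y_-(t)$ and $y_+(t-s)$, for small $s>0$. Its slope is $\epsilon=s/l(t)+O(s^2)$. Let $v=1/m$ and $v'=1/m'$ correspond under \eqref{transport}. Put $q=v-v_-(t)$ and $q'=v'-v_+(t-s)$. Then
\[
\frac{q}{(1-\epsilon v)(1-\epsilon v_-(t))}=\frac{q'}{(1-\epsilon v')(1-\epsilon v_+(t-s))}.
\]
Hence $q'-q=O(s)$, and so $v+v_-(t)-v'-v_+(t-s)=2l'(t)+O(s)$. Substituting this back gives
\[
q'=q\Big(1+\frac{2s\,l'(t)}{l(t)}+O(s^2)\Big).
\]
The error terms are uniform for $t$ in compact intervals. Consequently
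\[
l(t-s)^2D(t-s)\ge(1-Cs^2)\,l(t)^2D(t).
\]
Subdividing an interval into ever smaller steps shows that $l^2D$ is nonincreasing in $t$. But $0\le l^2D\le l^2l'\to0$ as $t\to0$. Hence $D=0$.
\end{proof}

\begin{proposition}\label{prop:flat}
Every nonextreme point of $\Gamma$ is flat.
\end{proposition}
\begin{proof}
Otherwise, let $H$ be the supremum of the heights of the nonflat nonextreme points. The line $x_2=H$ meets $\Gamma$ in finitely many points. By (A1), it is tangent at no more than one of them. It suffices to show that each of these points has a neighborhood in which all nonextreme points are flat.

Treat the transversal points from left to right, stopping at the tangency if there is one. Let $y$ be the current point, and take the line through $y$ with a sufficiently small positive slope. To the left of $y$, it meets $\Gamma$ in the neighborhoods already treated. To the right, it meets $\Gamma$ above height $H$. All these crossings are transversal, nonextreme and flat. The same is true for parallel lines through points near $y$, so Lemma \ref{lem:one} applies to every nonextreme point near $y$.

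Treat the points to the right of the tangency in the same way, from right to left and with negative slopes.

If the tangency is a local minimum, the nearby points lie above height $H$ and are flat. If it is a local maximum, the other points on the line are nonextreme by (A1), and Lemma \ref{lem:seed} applies.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:stable} and \ref{thm:exact}}
\noindent\emph{Proof of \eqref{main}.}
By Lemma \ref{lem:low}, the lost windows at some extreme point $y^*$ have total width at least $c\E$. We may assume that they are rows; for columns, exchange the coordinates in the argument that follows.

At least half of them have middle runs of length at least $c\rho$. If there are two or more lost windows at $y^*$, this follows from (W1). If there is only one, then $\E\le Ch$. This is impossible when $\tau_*=\tau+1/N$, and in the other case the bound follows from Definition \ref{def:regular}(i).

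Since $\tau=o(\E)$, Lemma \ref{lem:data}(a) provides one such row $R$ on which the row sum of $w+z$ is $o(\rho)$. Let $l\ge c\rho$ be the length of its middle run. Its depth is $O(l^2)$, and $l\to0$ by Lemma \ref{lem:soft}.

Consider the rows within $5\E$ of the tangent at $y^*$, on the side away from the cap. Those without exceptional windows have total width at least $\E$. Among them we can similarly choose a row $R'$ on which the row sum of $w+z$ is $o(\rho)$. The distance between $R$ and $R'$ is $O(l^2)$.

Every row sum of $z$ is at most $\|z\|_{L^1}+\TV(z)\le\E$ in absolute value. So the row sums of $w$ on $R$ and $R'$ are both $o(\rho)$. We now compute their difference.
\begin{itemize}
\item The window at $y^*$ contributes $\pm a_il$ on $R$, and zero on $R'$.
\item By (W2), the discarded pixels on these rows lie in exceptional column windows. They contribute $O(e)$.
\item The remaining wrong pixels lie near the other points $y_j$ of $\Gamma$ on the tangent line. These points are nonextreme by (A1), and flat by Proposition \ref{prop:flat}. By \eqref{side}, each contributes $J_j(\xi_j^0-\xi_j)+o(\rho)$ to a row sum. By flatness, its contributions to $R$ and $R'$ differ by $o(l^2+\rho)$.
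\end{itemize}
Hence $|a_i|l=o(l)$, a contradiction. This proves \eqref{main}. \hfill$\square$

\medskip\noindent\emph{Proof of Theorem \ref{thm:stable}.}
Combine \eqref{main}, \eqref{wL1} and the trivial bound $\|X-\bar X\|_{L^1}\le1$. \hfill$\square$

\medskip\noindent\emph{Proof of Theorem \ref{thm:exact}.}
Now \eqref{main} gives $\E\le CN^{-7}$. By Definition \ref{def:regular}(ii), a pixel of $E_i\setminus A_i$ would contribute at least $|a_i|N^{-6}$ to $b$. So for large $N$ there is none, and $w$ has the sign of $a_i$ at every wrong pixel of $T_i$.

Take a polynomial $q$ with $\sgn(a_i)q\ge1$ on each $T_i$. By Lemma \ref{lem:data}(d),
\[
\|w\|_{L^1}\le\langle w,q\rangle\le CN^{-7}.
\]
This is less than the contribution $|a_i|N^{-2}$ of a single wrong pixel. Thus $w=0$, $g=0$ and $X-\bar X=z$. From \eqref{round}, $\TV(z)\le C\|z\|_{L^1}$.

It remains to prove $\|z\|_{L^1}\le C\tau$. Otherwise there is a sequence with $N\to\infty$, $\eta\to0$, $z\ne0$ and $\tau=o(\|z\|_{L^1})$. A subsequence of $z/\|z\|_{L^1}$ converges in $L^1$ to a function of norm one. By Lemma \ref{lem:data}(d), all its moments vanish, which is impossible. \hfill$\square$

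\subsection{Proof of Theorem \ref{thm:tv}}
We first work in the continuum, with the origin at the center of the inscribed disc. All perturbations $W$ are bounded $BV$ functions supported in a fixed smaller concentric disc that contains $\Gamma$ in its interior. Write $P_\theta W(p)=\int_{\theta\cdot x=p}W$.

For small $\lambda>0$, we have $\TV(u+\lambda W)=\TV(u)+\lambda\mathcal D(W)$, where
\[
\mathcal D(W)=\sum_{j=1}^2|D_jW|(\mathbb R^2\setminus\Gamma)+\sum_i\sgn(a_i)\int_{\Gamma_i}(W^{\rm in}-W^{\rm out})\,\|\nabla n_i\|_1\,ds .
\]
The functional $\mathcal D$ is sublinear, and $\mathcal D(W)\le\TV(W)$. We construct $W$ with $\mathcal D(W)<0$ and $P_\theta W=0$ for all $\theta\in\Theta$.

\medskip\noindent\textbf{Correcting small projections.}
Suppose that all $P_\theta W$ belong to $BV(\mathbb R)$. Then there is a bounded $W'$, compactly supported in the inscribed disc, with the same projections and
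\begin{equation}\label{correct}
\TV(W')\le C\sum_{\theta\in\Theta}\|P_\theta W\|_{BV}.
\end{equation}
Indeed, the moments of $W$ of degree at most $L-2$ are linear combinations of moments of its projections. Match them by a function $W_0$ from a fixed finite-dimensional space of smooth compactly supported functions. Then $P_\theta(W-W_0)=F_\theta^{(L-1)}$ with $F_\theta$ compactly supported. For a narrow smooth bump $\chi$ of integral one, take
\[
W'=W_0+\sum_{\theta\in\Theta}\ \prod_{\theta'\ne\theta}\frac{\theta'^\perp\cdot\nabla}{\theta'^\perp\cdot\theta}\,\big[F_\theta(\theta\cdot x)\chi(\theta^\perp\cdot x)\big].
\]
The same formula has a second use. Given $\theta$ and $k\in C_c^\infty(\mathbb R)$ with vanishing moments up to order $L-2$, it produces $\psi\in C_c^\infty(\mathbb R^2)$ with $P_\theta\psi=k$ and $P_{\theta'}\psi=0$ for all other $\theta'\in\Theta$.

\medskip\noindent\textbf{Oscillations inside a blurred edge.}
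Fix $\theta$, and let $y_\theta\in\Gamma_i$. Take a smooth cutoff $\chi=\chi_0^2$ equal to one near $y_\theta$. Choose its support in a small disc that meets no other edge and on which $\nabla n_i$ is parallel to no vector of $\Theta$. Put
\[
B_t=-\sgn(a_i)\,\chi\,\beta(n_i/t),\qquad\beta(s)=\sgn(s)(1-|s|)_+ .
\]
For each $\theta'\in\Theta$, the pair $(\theta'\cdot x,n_i)$ is a smooth coordinate system on this disc. Since $\beta$ is odd, $\|P_{\theta'}B_t\|_{BV}\le Ct^2$.

The signs $\varsigma_j=\sgn(a_i\partial_jn_i)$ are constant on the disc. Let $W$ be supported there and Lipschitz on each side of $\Gamma$. Since $D_jW$ has total mass zero,
\[
\mathcal D(W)=2\sum_j\int_{\mathbb R^2\setminus\Gamma}(\varsigma_j\partial_jW)_- .
\]
On the layer $0<|n_i|<t$ we have
\begin{equation}\label{layer}
\varsigma_j\partial_jB_t\ge c\chi/t-C\sqrt\chi\ge-Ct .
\end{equation}

Let $k,\psi$ be as above, and put $k_t=t^{-1}k(\cdot/t)$. For $p$ near $\theta\cdot x^*$, let $y(p)$ be the point of $\Gamma$ near $y_\theta$ with $\theta\cdot y(p)=p$. Let $F\in L^1$ be supported near $\theta\cdot x^*$, and let $t\le t_0$ with $t_0$ small. Define
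\[
\Psi(x)=\int F(p)\,t^{-2}\psi\big((x-y(p))/t\big)\,dp .
\]
Its projection in direction $\theta$ is $F*k_t$, and its other projections vanish. It is supported where $\chi=1$ and $|n_i|<Rt$, for a constant $R$. Also $|\nabla\Psi|\le C\|F\|_1t^{-3}$.

By \eqref{layer}, for a large constant $C'$ the function $V=\Psi+C'\|F\|_1t^{-2}B_{Rt}$ satisfies $\varsigma_j\partial_jV\ge0$ on the support of $\Psi$, off $\Gamma$. Therefore
\begin{equation}\label{atom}
\mathcal D(V)+\sum_{\theta'\in\Theta}\|P_{\theta'}V-\delta_{\theta\theta'}F*k_t\|_{BV}\le C\|F\|_1 .
\end{equation}

\medskip\noindent\textbf{Hiding a cap.}
Now let $E_i$ be the region with highest point $x^*$. For small $\epsilon>0$, put
\[
G=-\sgn(a_i)\,\epsilon^{-1}(x_2-x_2^*+\epsilon)_+1_{E_i}.
\]
Removing a cap of depth $t$ shortens the anisotropic perimeter by $2t$. Averaging over $t\in(0,\epsilon)$ gives $\mathcal D(G)=-\epsilon$.

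Each projection $f=P_\theta G$ lies in $W^{1,1}$ and is supported within $C\sqrt\epsilon$ of $\theta\cdot x^*$. It satisfies $\|f\|_1\le C\epsilon^{3/2}$ and $\|f'\|_1\le C$.

Take $\zeta\in C_c^\infty(\mathbb R)$ with integral one and vanishing moments of orders $1,\dots,L$. Put $\zeta_t=t^{-1}\zeta(\cdot/t)$, $k=\zeta-\zeta_2$ and $t_j=2^{-j}t_0$. Then
\[
f=f*\zeta_{t_0}+\sum_{j=1}^Jf*k_{t_j}+(f-f*\zeta_{t_J}).
\]
The first term has $BV$ norm $O(\epsilon^{3/2})$. So does the last, if $J$ is large.

The compactly supported primitive $\tilde k$ of $k$ also has the required vanishing moments, and $f*k_t=tf'*\tilde k_t$. By \eqref{atom}, we can therefore cancel the $j$th term at cost $C\min(\epsilon^{3/2},t_j)$. These costs sum to $O(\epsilon^{3/2}\log(1/\epsilon))$.

Do this for every $\theta$, add the resulting functions to $G$, and remove the remaining projections by \eqref{correct}. We obtain a bounded $W$ with zero projections and
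\[
\mathcal D(W)\le-\epsilon+C\epsilon^{3/2}\log(1/\epsilon)<0
\]
for small $\epsilon$. Fix $\lambda>0$ so small that $v=u+\lambda W$ satisfies $\TV(v)<\TV(u)$. If $0<u<1$, we may also arrange $0\le v\le1$.

\medskip\noindent\textbf{Discretization.}
Let $V_N$ consist of the averages of $v$ over the pixels. Then $\TV(V_N)\le\TV(v)$. Since $v$ is a bounded $BV$ function and $\Gamma$ is smooth,
\[
\|V_N-\bar X-\lambda W\|_{L^2}\le CN^{-1/2}.
\]
The Fourier transform of $W$ vanishes on all sampled lines. On $\Omega$, the discrete and continuous transforms of a piecewise constant image differ by a factor bounded above and below. Bessel's inequality on each line thus gives $\|\M(V_N-\bar X)\|_2\le CN^{-1/2}$.

So $V_N$ is feasible, and every solution $X$ of \eqref{tv} has $\TV(X)\le\TV(v)<\TV(u)$. By lower semicontinuity, these solutions stay a fixed $L^1$ distance away from $u$. As $\bar X\to u$ in $L^1$, the theorem follows. \hfill$\square$

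\section{Conclusions}\label{sec:concl}
For phantoms with disjoint smooth edges satisfying (A1) and (A2), the discrete enhanced TV model needs only a bounded number of radial lines. Its global minimizers are stable at all large resolutions and exact at regular ones. The anisotropic TV model lacks this stability even for two nested discs. The difference comes from blur: TV can hide a lost cap in a blurred edge, whereas the sharp edges enforced by enhanced TV have rigid slopes.

It remains open to bound the number of lines explicitly, to treat crossing edges on the pixel grid, and to find an efficient algorithm that provably attains these guarantees.

\begin{thebibliography}{99}\small
\bibitem{ADX} B. Adcock, N. Dexter, and Q. Xu, \emph{Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging}, SIAM J. Imaging Sci., 14 (2021), pp.~1149--1183.
\bibitem{AFST} G. S. Alberti, A. Felisi, M. Santacesaria, and S. I. Trapasso, \emph{Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform}, arXiv:2302.03577.
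\bibitem{AFP} L. Ambrosio, N. Fusco, and D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{AWY} C. An, H.-N. Wu, and X. Yuan, \emph{Enhanced total variation minimization for stable image reconstruction}, arXiv:2201.02979.
\bibitem{BBW} C. Boyer, J. Bigot, and P. Weiss, \emph{Compressed sensing with structured sparsity and structured acquisition}, Appl. Comput. Harmon. Anal., 46 (2019).
\bibitem{CRT} E. J. Cand\`es, J. Romberg, and T. Tao, \emph{Robust uncertainty principles: Exact signal reconstruction from highly incomplete frequency information}, IEEE Trans. Inform. Theory, 52 (2006), pp.~489--509.
\bibitem{Chartrand} R. Chartrand, \emph{Exact reconstruction of sparse signals via nonconvex minimization}, IEEE Signal Process. Lett., 14 (2007), pp.~707--710.
\bibitem{DDP} Y. De Castro, V. Duval, and R. Petit, \emph{Exact recovery of the support of piecewise constant images via total variation regularization}, arXiv:2307.03709.
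\bibitem{DPSS} A. Deni\c{t}iu, S. Petra, Cl. Schn\"orr, and Ch. Schn\"orr, \emph{Phase transitions and cosparse tomographic recovery of compound solid bodies from few projections}, arXiv:1311.0423.
\bibitem{FAV} M. Fatemi, A. Amini, and M. Vetterli, \emph{Sampling and reconstruction of shapes with algebraic boundaries}, IEEE Trans. Signal Process., 64 (2016).
\bibitem{FLRS} P. C. Fishburn, J. C. Lagarias, J. A. Reeds, and L. A. Shepp, \emph{Sets uniquely determined by projections on axes I. Continuous case}, SIAM J. Appl. Math., 50 (1990).
\bibitem{GM} R. J. Gardner and P. McMullen, \emph{On Hammer's X-ray problem}, J. London Math. Soc. (2), 21 (1980), pp.~171--175.
\bibitem{GS} H. Graf and R. Sauer, \emph{\"Uber dreifache Geradensysteme in der Ebene, welche Dreiecksnetze bilden}, Sitzungsber. Bayer. Akad. Wiss. (1924).
\bibitem{Helgason} S. Helgason, \emph{The Radon Transform}, 2nd ed., Birkh\"auser, 1999.
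\bibitem{HW} M. Holler and B. Wirth, \emph{Exact reconstruction and reconstruction from noisy data with anisotropic total variation}, arXiv:2207.04757.
\bibitem{KT} J. Kleinberg and \'E. Tardos, \emph{Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields}, J. ACM, 49 (2002).
\bibitem{KW} F. Krahmer and R. Ward, \emph{Stable and robust sampling strategies for compressive imaging}, IEEE Trans. Image Process., 23 (2014), pp.~612--622.
\bibitem{LY} A. Lasota and J. A. Yorke, \emph{On the existence of invariant measures for piecewise monotonic transformations}, Trans. Amer. Math. Soc., 186 (1973).
\bibitem{LZOX} Y. Lou, T. Zeng, S. Osher, and J. Xin, \emph{A weighted difference of anisotropic and isotropic total variation model for image processing}, SIAM J. Imaging Sci., 8 (2015), pp.~1798--1823.
\bibitem{MRV} P. Merino, D. Riera, and D. Villac\'is, \emph{DC optimization for quasinormed total variation image reconstruction}, arXiv:2611.36587.
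\bibitem{NW} D. Needell and R. Ward, \emph{Stable image reconstruction using total variation minimization}, SIAM J. Imaging Sci., 6 (2013), pp.~1035--1058.
\bibitem{OBJ} G. Ongie, S. Biswas, and M. Jacob, \emph{Convex recovery of continuous domain piecewise constant images from non-uniform Fourier samples}, arXiv:1703.01405.
\bibitem{Poon} C. Poon, \emph{On the role of total variation in compressed sensing}, SIAM J. Imaging Sci., 8 (2015), pp.~682--720.
\bibitem{ROF} L. I. Rudin, S. Osher, and E. Fatemi, \emph{Nonlinear total variation based noise removal algorithms}, Phys. D, 60 (1992), pp.~259--268.
\bibitem{SSW} K. T. Smith, D. C. Solmon, and S. L. Wagner, \emph{Practical and mathematical aspects of the problem of reconstructing objects from radiographs}, Bull. Amer. Math. Soc., 83 (1977).
\bibitem{SWFU} M. Storath, A. Weinmann, J. Frikel, and M. Unser, \emph{Joint image reconstruction and segmentation using the Potts model}, arXiv:1405.5850.
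\end{thebibliography}
\end{document}
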